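# A Short Proof of Stability and Accuracy for Singular Perturbation-Based Order Reduction, with Corrected Accuracy Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reduced microgrid model is useful when it predicts both the stability and the trajectories of the full system. A theorem of Ma, Wang, Yuan and Hong asserts practical input-to-state stability (ISS), together with an $O(\varepsilon)$ reduction error for all time. Besides smoothness, it assumes a reduced-order model (ROM) that is ISS and exponentially stable when unforced, and a uniformly globally asymptotically stable boundary layer model (BLM). We show that all three of its accuracy estimates are false under these hypotheses, so the theorem cannot be proved as stated. We prove its stability estimates under the original hypotheses. We prove its accuracy estimates under two more: a Hurwitz fast Jacobian, and incremental exponential stability of the ROM. The second is automatic for sufficiently small inputs. The proof applies Gronwall's inequality on one backward window per time scale and uses no Lyapunov function. We also show that both added hypotheses are necessary for a criterion based only on the ROM and BLM, when all bounded Lipschitz inputs and extra input channels are allowed and the error constant is uniform.

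## I. Introduction

Microgrids (MGs) with inverter-interfaced sources combine slow power controllers with fast filter dynamics. Their detailed models are therefore large and stiff. Singular perturbation theory replaces such a model by a reduced-order model (ROM) for the slow states and a boundary layer model (BLM) for the fast transient. Since an MG keeps receiving commands from higher control levels, this replacement must be justified with inputs present and on an unbounded time interval.

Stability and accuracy have mostly been treated separately. In [1], input-to-state stability (ISS) of the ROM and uniform global asymptotic stability (GAS) of the BLM were shown to give ISS of the full system on bounded sets, up to a small offset. That proof uses a converse Lyapunov theorem and signal truncation. In [2], the result was extended to a much wider class of systems by comparing trajectories on finite intervals. Accuracy on the infinite interval goes back to [3]. The standard $O(\varepsilon)$ version [4, Th. 11.2] assumes exponential stability and is also proved with converse Lyapunov functions. In [5], [6], explicit error bounds were obtained under the stronger hypothesis that both subsystems are infinitesimally contracting.

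Ma, Wang, Yuan and Hong [7, Th. 1] combine the two conclusions as the basis of a large-signal order reduction (LSOR) algorithm. They take the fast stability estimate from [1], derive three accuracy estimates from it, and deduce slow stability from accuracy. However, their hypotheses do not imply the accuracy estimates. ISS allows nearby trajectories to separate, and GAS allows the fast transient to decay too slowly.

This paper corrects the theorem and proves the corrected version by one elementary argument. It makes three contributions.

- The two stability estimates of [7] are proved at full strength, without appeal to [1] or to any other singular perturbation theorem.
- The three accuracy estimates are proved when, in addition, the fast Jacobian is Hurwitz and the ROM is incrementally exponentially stable (IES). For sufficiently small inputs and arbitrarily large initial states, only the Hurwitz condition has to be added.
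- Counterexamples show that all three accuracy estimates can fail if either addition is dropped. A converse theorem shows that, with unrestricted inputs and a uniform error constant, no weaker condition on the ROM and BLM suffices.

Restarting a limiting system on windows of fixed length is a known technique. For stability, the closest work is [2]. For error bounds, the choice of a window on which distances shrink comes from the averaging theorems of Eckhaus and Sanchez-Palencia [8, Ch. 5]. Frozen fast windows also appear in [9]. The simplification here comes from two observations. First, inside a fixed ball it suffices to look back by a single window, so no induction over windows is needed. Second, the initial boundary layer solves every later frozen BLM up to $O(\varepsilon)$. As a result, the same two Gronwall estimates yield all five conclusions.

Section II fixes the model. Section III proves the corrected theorem and its converse. Section IV presents the counterexamples, and Section V concludes.

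## II. Large-Signal Model with Two Time Scales

As in [7], the MG is written as

$$\dot x=f(x,z,u,\varepsilon),\qquad \varepsilon\dot z=g(x,z,u,\varepsilon),\tag{1}$$

where $f$ and $g$ are defined on $\mathbb R^n\times\mathbb R^m\times\mathbb R^p\times[0,\varepsilon_0]$. The slow state $x$ collects filtered powers, angles and controller integrators. The fast state $z$ collects filter currents and voltages, and $u$ collects the commands. Only the form (1) is used below.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the essential supremum of a signal on $[0,\infty)$. Inputs are bounded and Lipschitz.

## III. Corrected Stability and Accuracy Assessment

### A. The ROM and the BLM

Let $h$ satisfy $g(x,h(x,u),u,0)=0$. Put $q=(x,u)$, $y=z-h(q)$ and $\tau=t/\varepsilon$. Then

$$\frac{dy}{d\tau}=g(x,y+h(q),u,\varepsilon)-\varepsilon\Big[\frac{\partial h}{\partial x}f+\frac{\partial h}{\partial u}\dot u\Big].\tag{2}$$

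The ROM and the BLM are

$$\dot{\hat x}=F(\hat x,u):=f(\hat x,h(\hat x,u),u,0),\tag{3}$$

$$\frac{d\hat y}{d\tau}=G(q,\hat y):=g(x,\hat y+h(q),u,0).\tag{4}$$

In (4), $q$ is a frozen parameter and $G(q,0)=0$. When these models are compared with (1), we take $\hat x(0)=x(0)$, $\hat y(0)=y(0)$ and $q=(x(0),u(0))$.

### B. Stability and Accuracy Theorem

*Definition 1 (IES, cf. [10]):* Let $\mathcal U$ be a set of inputs closed under the shifts $u\mapsto u(s+\cdot)$, $s\ge0$. The ROM is IES on $\mathcal U$ if for every $r>0$ there are $K,\lambda>0$ such that

$$|a(t)-b(t)|\le Ke^{-\lambda t}|a(0)-b(0)|,\qquad t\ge0,\tag{5}$$

whenever $a,b$ solve (3) with the same $u\in\mathcal U$ and $|a(0)|,|b(0)|,\|u\|,\|\dot u\|\le r$.

*Assumption 1 (Regularity):* The maps $f,g,h$ are $C^1$, and $\partial g/\partial z$ is locally Lipschitz.

*Assumption 2 (Stable ROM):* There are $\beta_x\in\mathcal{KL}$ and $\alpha_x\in\mathcal K$ such that all solutions of (3) satisfy $|\hat x(t)|\le\beta_x(|\hat x(0)|,t)+\alpha_x(\|u\|)$. For $u=0$, the origin is locally exponentially stable.

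*Assumption 3 (Stable BLM):* There is $\beta_y\in\mathcal{KL}$ such that, for every $q$, all solutions of (4) satisfy $|\hat y(\tau)|\le\beta_y(|\hat y(0)|,\tau)$.

*Assumption 4 (Fast Jacobian):* The matrix $\frac{\partial G}{\partial y}(q,0)=\frac{\partial g}{\partial z}(x,h(q),u,0)$ is Hurwitz for every $q$.

*Assumption 5 (Incrementally stable ROM):* The ROM is IES on $\mathcal U$.

*Remark 1:* Assumptions 2 and 3 are those of [7], and Assumption 1 follows from the growth conditions imposed there. Assumptions 4 and 5 are the additions.

For $\mu>0$, call the data *admissible* if $\max\{|x(0)|,|y(0)|,\|u\|,\|\dot u\|\}\le\mu$.

**Theorem 1:** Let Assumptions 1–3 hold.

**(a)** For all $\mu,\xi>0$ there is $\varepsilon^*>0$ such that, for $0<\varepsilon\le\varepsilon^*$ and all admissible data, the solution of (1) exists for all $t\ge0$ and satisfies

$$|x(t)|\le\beta_x(|x(0)|,t)+\alpha_x(\|u\|)+\xi,\tag{6}$$

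$$|y(t)|\le\beta_y(|y(0)|,t/\varepsilon)+\xi.\tag{7}$$

**(b)** Let Assumptions 4 and 5 hold as well. For every $\mu>0$ there are $k,\varepsilon^*>0$ such that, for $0<\varepsilon\le\varepsilon^*$, all admissible data with $u\in\mathcal U$, and all $t\ge0$,

$$|x(t)-\hat x(t)|\le k\varepsilon,\tag{8}$$

$$|z(t)-h(\hat x(t),u(t))-\hat y(t/\varepsilon)|\le k\varepsilon.\tag{9}$$

For every $T>0$ there is also $\varepsilon^{**}\in(0,\varepsilon^*]$ such that, for the same data and the same $k$,

$$|z(t)-h(\hat x(t),u(t))|\le k\varepsilon\qquad(t\ge T,\ 0<\varepsilon<\varepsilon^{**}).\tag{10}$$

**(c)** There is $\nu>0$, depending only on the ROM, such that Assumption 5 holds for $\mathcal U=\{u:\|u\|\le\nu\}$.

*Remark 2:* Theorem 1 of [7] asserts (6)–(10) without Assumptions 4 and 5. Since (8) can then fail, (6) cannot be deduced from it. We therefore prove both stability estimates first.

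*Proof:* **Step 1 (Two window estimates).** We may assume $\xi\le1$. Put

$$R=\beta_x(\mu,0)+\alpha_x(\mu)+\beta_y(\mu,0)+2.$$

Then $\mu<R$, and $|\hat x|,|\hat y|<R$ at all times. Let $[0,t^*)$ be the maximal interval on which the solution of (1) exists and $|x|,|y|<R$. We work on this interval, and write $Y(\tau)=y(\varepsilon\tau)$ and $Q(\tau)=(x(\varepsilon\tau),u(\varepsilon\tau))$.

By Assumptions 2 and 3, for $\|u\|\le\mu$, solutions of the ROM and BLM that start in the ball of radius $R$ stay in a fixed larger ball. By Assumption 1, the maps $F$, $G$ and $\partial G/\partial y$ have a common Lipschitz constant $L$ for states in that ball and $|u|\le\mu$. By (1) and (2), we can enlarge $L$, still depending only on $\mu$, so that almost everywhere

$$|\dot x-F(x,u)|\le L(|y|+\varepsilon),\qquad |Q'|\le L\varepsilon,\qquad |Y'-G(Q,Y)|\le L\varepsilon.\tag{11}$$

We use Gronwall's inequality in the following form. Suppose that $\dot b=H(t,b)$, that $a(s)=b(s)$, and that $H$ is $L$-Lipschitz in the state on a ball containing both curves. Then

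$$|a(t)-b(t)|\le e^{L(t-s)}\int_s^t|\dot a(\rho)-H(\rho,a(\rho))|\,d\rho.\tag{12}$$

We call the integrand the *defect* of $a$.

Let $S>0$ be a fast window length. Given $\tau$, put $\sigma=\max\{0,\tau-S\}$. Let $Y_\sigma$ solve the BLM frozen at $Q(\sigma)$, with $Y_\sigma(\sigma)=Y(\sigma)$. By (11), the defect of $Y$ in this equation is at most $(L+L^2S)\varepsilon$ on $[\sigma,\tau]$. Hence

$$|Y(\tau)-Y_\sigma(\tau)|\le c_S\,\varepsilon,\qquad c_S=Se^{LS}(L+L^2S).\tag{13}$$

Let $\Theta>0$ be a slow window length. Given $t$, put $s=\max\{0,t-\Theta\}$. Let $x_s$ solve the ROM with input $u$ and $x_s(s)=x(s)$. By (11) and (12),

$$|x(t)-x_s(t)|\le Le^{L\Theta}\int_s^t\big(|y(\rho)|+\varepsilon\big)\,d\rho.\tag{14}$$

**Step 2 (Stability).** A window either starts at time $0$, or has full length and starts in the ball of radius $R$. Thus $|Y_\sigma(\tau)|$ is at most $\beta_y(|y(0)|,\tau)$ in the first case and $\beta_y(R,S)$ in the second. By (13),

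$$|y(t)|\le\beta_y(|y(0)|,t/\varepsilon)+\delta,\qquad \delta=\beta_y(R,S)+c_S\varepsilon.\tag{15}$$

Apply the same two cases to $x_s$, and insert (15) into (14). This gives

$$|x(t)|\le\beta_x(|x(0)|,t)+\alpha_x(\|u\|)+\beta_x(R,\Theta)+\eta,$$

$$\eta=Le^{L\Theta}\Big[\int_0^\Theta\beta_y(\mu,\rho/\varepsilon)\,d\rho+\Theta(\delta+\varepsilon)\Big].$$

As $\varepsilon\to0$, we have $\delta\to\beta_y(R,S)$ and, by dominated convergence, $\eta\to L\Theta e^{L\Theta}\beta_y(R,S)$.

Choose $\Theta$ with $\beta_x(R,\Theta)\le\xi/2$. Next choose $S$ so that both limits are less than $\xi/2$. Finally choose $\varepsilon^*$ so that $\delta,\eta\le\xi/2$ for $\varepsilon\le\varepsilon^*$. Then (6) and (7) hold on $[0,t^*)$. They give $|x|,|y|\le R-1$ there, so $t^*=\infty$. This proves (a).

**Step 3 (Exponential contraction).** We prove (c), and we show that under Assumption 4 the BLM also satisfies (5), uniformly for $q$ and the initial states in any bounded set. Both follow from the usual perturbation argument for linear systems.

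For the ROM, let $A=\frac{\partial F}{\partial x}(0,0)$. This matrix is Hurwitz, since an exponentially stable equilibrium of a $C^1$ field has a Hurwitz linearization [4, Cor. 4.3]. For the BLM, let $A=\frac{\partial G}{\partial y}(q,0)$. In either case $A$ lies in a compact set of Hurwitz matrices, so $|e^{At}|\le K_0e^{-2\lambda t}$ with common constants $K_0\ge1$ and $\lambda>0$.

The difference $v$ of two solutions obeys $\dot v=M(t)v$, where $M(t)$ is the mean of the Jacobian over the segment joining them. For data in a bounded set, the solutions are uniformly bounded, so $|M|\le L_0$ for some $L_0$. There is also a common time $t_1$ after which $|M-A|\le\lambda/K_0$. For the BLM, this follows from Assumption 3. For the ROM, choose $r_0>0$ such that $|\partial F/\partial x-A|\le\lambda/K_0$ for $|x|,|u|\le r_0$. Then take $\nu\in(0,r_0]$ with $\alpha_x(\nu)\le r_0/2$ and use Assumption 2.

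Variation of constants and Gronwall's inequality now give $|v(t)|\le K_0e^{-\lambda(t-t_1)}|v(t_1)|$ for $t\ge t_1$. Hence (5) holds with $K=K_0e^{(L_0+\lambda)t_1}$.

**Step 4 (Fast accuracy).** Assume the hypotheses of (b), and take $\varepsilon^*$ from (a) with $\xi=1$. Then (13) and (14) hold at all times and for all window lengths. Let $K,\lambda$ serve in (5) for both models at radius $R$. Choose new lengths $S=\Theta$ with $Ke^{-\lambda S}\le1/2$. Below, $C$ denotes constants independent of $\varepsilon$, of time and of the admissible data.

Comparison with the zero solution gives $|\hat y(\tau)|\le K\mu e^{-\lambda\tau}$. Since $G(q,0)=0$ and $\partial G/\partial y$ is $L$-Lipschitz,

$$|G(q_1,y)-G(q_2,y)|\le L|q_1-q_2|\,|y|.$$

So on $[\sigma,\tau]$, the defect of $\hat y$ in the BLM frozen at $Q(\sigma)$ is

$$|G(Q(0),\hat y)-G(Q(\sigma),\hat y)|\le L\cdot L\varepsilon\sigma\cdot K\mu e^{-\lambda\sigma}\le \frac{L^2K\mu}{\lambda}\,\varepsilon .$$

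Let $\hat y_\sigma$ solve that BLM with $\hat y_\sigma(\sigma)=\hat y(\sigma)$. By (12), $|\hat y(\tau)-\hat y_\sigma(\tau)|\le C\varepsilon$.

Put $E=\sup_\tau|Y(\tau)-\hat y(\tau)|$, which is at most $2R$. We have $|Y_\sigma(\tau)-\hat y_\sigma(\tau)|\le E/2$, because the two solutions coincide if $\sigma=0$, and a full window halves their distance otherwise. Together with (13), this gives $E\le E/2+C\varepsilon$. Therefore

$$|y(t)-\hat y(t/\varepsilon)|\le C\varepsilon\qquad(t\ge0).\tag{16}$$

**Step 5 (Slow accuracy).** By (16), $|y(t)|\le K\mu e^{-\lambda t/\varepsilon}+C\varepsilon$. So the right side of (14) is at most $C\varepsilon$.

Put $D=\sup_t|x(t)-\hat x(t)|\le2R$. The ROM solutions $x_s$ and $\hat x$ share the input $u(s+\cdot)\in\mathcal U$, so $|x_s(t)-\hat x(t)|\le D/2$ as in Step 4. Hence $D\le D/2+C\varepsilon$, which proves (8).

Since $h$ is Lipschitz on bounded sets, (8) and (16) give (9). Finally, choose $\varepsilon^{**}$ so that $K\mu e^{-\lambda T/\varepsilon}\le\varepsilon$ for $\varepsilon<\varepsilon^{**}$. Then (9) gives (10), once $k$ is increased by $1$. ∎

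### C. Necessity of the Added Assumptions

The next result is not used in the proof above. It shows how far the correction is forced.

**Theorem 2:** Let Assumptions 1–3 hold.

**(a)** Suppose that $\mathcal U$ contains all constant inputs and that the conclusion of Theorem 1(b) holds, with $k$ independent of $T$ as stated there. Then Assumption 4 holds.

**(b)** Replace the slow equation in (1) by $\dot x=F(x,u)+\varepsilon w$, where $w\in\mathbb R^n$ is an additional input. This preserves the ROM, the BLM and Assumptions 1–3. Suppose that for every $\mu$ there are $k,\varepsilon^*>0$ such that the new system satisfies (8) for all $t\ge0$, all $0<\varepsilon\le\varepsilon^*$, and all admissible data with input $(u,w)$, $u\in\mathcal U$. Then Assumption 5 holds.

*Proof:* (a) Fix $q=(x,u)$, start the slow state at $x$, and hold the input constant at $u$. Let $\omega(\tau)$ be the supremum of $|\hat y(\tau)|$ over $|\hat y(0)|\le1$. At $t=T$, (9) and (10) give $\omega(T/\varepsilon)\le2k\varepsilon$ for small $\varepsilon$. Thus $\limsup_{\tau\to\infty}\tau\omega(\tau)\le2kT$ for every $T>0$, that is, $\omega(\tau)=o(1/\tau)$.

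Since the origin is stable, $A=\frac{\partial G}{\partial y}(q,0)$ has no eigenvalue with positive real part. Suppose that its center subspace $E_c$ has dimension $d\ge1$. Let $\pi$ be the projection onto $E_c$ along the stable subspace $E_s$. The center manifold theorem for $C^1$ fields [11] provides a $C^1$ map $\psi$ from a neighborhood of $0$ in $E_c$ into $E_s$, with $\psi(0)=0$, whose graph is locally invariant.

On this graph, $y=c+\psi(c)$ and $c'=\pi G(q,y)$. The Jacobian of the latter field is

$$\pi A(I+D\psi)+O(|y|)=A|_{E_c}+O(|y|).$$

As $A|_{E_c}$ has trace zero, the divergence is $O(|y|)$. By stability, solutions starting over a small ball $B\subset E_c$ about $0$ stay on the graph. By Liouville's formula, the image of $B$ at time $\tau$ has volume at least

$$\operatorname{vol}(B)\exp\Big(-C\int_0^\tau\omega\Big)=\tau^{-o(1)}.$$

But this image lies in a ball of radius $|\pi|\,\omega(\tau)$, whose volume is $o(\tau^{-d})$. This contradiction shows that $A$ is Hurwitz.

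(b) We use Perron's test function, as presented in [12]. Fix $r>0$ and a ROM solution with $u\in\mathcal U$ and $|\hat x(0)|,\|u\|,\|\dot u\|\le r$. Put $M(t)=\frac{\partial F}{\partial x}(\hat x(t),u(t))$. By Assumption 2, $|M|\le L_0$ with $L_0$ depending only on $r$.

Let $\dot v=Mv$ with $|v(0)|=1$, and choose $w=v/|v|$ and $y(0)=0$. Since $|\dot w|\le L_0$, these data are admissible for $\mu=r+1+L_0$. The derivative of $x(t)$ with respect to $\varepsilon$ at $0$ solves $\dot\zeta=M\zeta+w$ with $\zeta(0)=0$. Hence

$$\zeta=Nv,\qquad N(t)=\int_0^t\frac{d\rho}{|v(\rho)|}.$$

By (8), $N|v|\le k$, which means $\dot N\ge N/k$. On $[0,1]$ we have $|v|\le e^{L_0}$, so $N(1)\ge e^{-L_0}$. Therefore

$$|v(t)|\le k/N(t)\le ke^{L_0}e^{-(t-1)/k}\qquad(t\ge1).$$

The derivative of the ROM flow with respect to its initial state thus decays exponentially, uniformly on the ball of radius $r$. Integrating it along the segment from $a(0)$ to $b(0)$ gives (5). ∎

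## IV. Case Study

### A. Setup

We give two counterexamples to [7, Th. 1], one for each added assumption. Let $\phi$ be smooth, odd and nondecreasing, with $\phi(s)=s$ on $[-2,2]$, $|\phi(s)|\le|s|$ everywhere, and $\phi$ constant on $[3,\infty)$. Take $\varepsilon_0=4/5$.

In both examples, $f$, $g$ and their derivatives of each order are globally bounded, $h$ is linear, and $\partial g/\partial z$ is invertible at the root. Thus the growth conditions of [7] hold in their strictest reading. The BLMs do not depend on $q$, so the point at which $q$ is frozen plays no role. Removing the cutoffs leaves the trajectories below unchanged and makes the unforced ROMs globally exponentially stable.

### B. Failure Under a Large Constant Input

Consider the system with scalar states

$$\dot x=\phi\big(-x+\phi(u)\tanh z\big),\qquad \varepsilon\dot z=\phi(x-z).$$

Here $h(x,u)=x$, and the BLM $\hat y'=-\phi(\hat y)$ satisfies Assumptions 3 and 4. The ROM obeys $\frac{d}{dt}|\hat x|\le-\phi(|\hat x|/2)$ whenever $|\hat x|>2|u|$, so it is ISS. For $u=0$ it equals $\dot{\hat x}=-\hat x$ near the origin. Thus Assumption 2 holds.

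Take $u\equiv2$, $x(0)=0$ and $z(0)=1$. Then $\hat x\equiv0$ and $\hat y=e^{-\tau}$. The square $[0,2]^2$ is forward invariant, and on it

$$\dot x=-x+2\tanh z,\qquad \varepsilon\dot z=x-z.$$

In particular $z\ge e^{-t/\varepsilon}$, so $V=x+\frac54\varepsilon z$ is positive and bounded. Since $\tanh z\ge\frac34z$ on $[0,1]$,

$$\dot V=\tfrac14x+2\tanh z-\tfrac54z\ge\tfrac14(x+z)\ge\tfrac14V\qquad\text{whenever }z\le1.$$

Hence $z>1$ at arbitrarily large times. The equation $\varepsilon\dot z=x-z$ then gives

$$\limsup_{t\to\infty}x(t)\ge\limsup_{t\to\infty}z(t)\ge1.$$

For every $\varepsilon\in(0,\varepsilon_0]$, each error in (8)–(10) therefore has upper limit at least $1$ as $t\to\infty$. The uniform errors do not even tend to zero with $\varepsilon$.

### C. Failure Under a Slowly Decaying Boundary Layer

Let $z\in\mathbb R^2$, and let $J$ be rotation by a right angle. Let $\chi$ be smooth and positive, equal to $1$ for $|z|\le1$ and to $|z|^{-3}$ for $|z|\ge2$. Consider the unforced system

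$$\dot x=\phi\big(-x+\phi(|z|^2)\big),\qquad \varepsilon\dot z=\chi(z)\big[Jz+(\varepsilon-|z|^2)z\big].$$

Here $h=0$. The ROM $\dot{\hat x}=-\phi(\hat x)$ satisfies Assumption 2, and also Assumption 5 by Theorem 1(c). The BLM obeys $(|\hat y|^2)'=-2\chi(\hat y)|\hat y|^4$, so Assumption 3 holds.

Take $x(0)=0$ and $|z(0)|=1$. Then $\hat x\equiv0$ and $|\hat y(\tau)|^2=1/(1+2\tau)$. The function $r=|z|^2$ solves $dr/d\tau=2r(\varepsilon-r)$. It decreases from $1$ to $\varepsilon$ and satisfies $r\ge1/(1+2\tau)$. So the errors in (9) and (10) tend to $\sqrt\varepsilon$ as $t\to\infty$.

Moreover, $x$ stays in $[0,1]$ and solves $\dot x=-x+r$, which gives

$$x(1)-\hat x(1)\ge\frac1e\int_0^1\frac{dt}{1+2t/\varepsilon}=\frac{\varepsilon}{2e}\ln\Big(1+\frac2\varepsilon\Big).$$

None of the three errors is $O(\varepsilon)$.

*Remark 3:* The examples correspond to specific steps of the proof in [7]. In the notation used there, that proof needs $c_3-c_4\ell_1\hat\alpha_x(\sup\|u\|)>0$, which is an unstated smallness condition on the input. It also treats the integral of a general $\mathcal{KL}$ function of $t/\varepsilon$ as $O(\varepsilon)$, and treats $\ell_c\ge\ell_3(1+\xi/\varepsilon)$ as independent of $\varepsilon$. The examples concern the general theorem and make no claim about the MG simulations in [7].

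## V. Conclusion

The theorem of [7] is false as stated. Its two stability estimates hold under the original hypotheses. Its three accuracy estimates hold when the fast Jacobian is Hurwitz and the ROM is IES, and the latter condition is automatic for sufficiently small inputs. All five follow from the window estimates (13) and (14), without Lyapunov functions or earlier singular perturbation results. The added conditions are necessary in the sense of Theorem 2, so an LSOR procedure that certifies $O(\varepsilon)$ accuracy for all time from the ROM and BLM should check both.
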